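# ON THE MINIMAX RISK FOR FINITE MIXTURES OF ARBITRARY KNOWN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $k$ arbitrary known densities, an effective dimension $D_n$ is defined from the eigenvalues of the covariance matrix of the posterior label probabilities. For every sample size $n$, the minimax squared Hellinger risk for their mixtures is shown to lie between $cD_n/n$ and $C(D_n/n)\sqrt{\log(ek/(1+D_n))}$, where $c$ and $C$ are absolute constants. Both orders occur. The upper bound is attained by weighted least squares comparisons on a finite sieve. It is also shown that $D_n/n$ gives, within absolute constants and with no logarithm, the best trade-off between the error of deleting components from a mixture and the number of components kept. Comparisons with the entropy bound and with maximum likelihood are given.

Key words: finite mixtures, known components, weighted least squares, Fisher information, minimax risk, small samples.

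## 0. Introduction.

The fitting of a mixture whose components are completely specified is an old problem. Choi and Bulgren [6] minimized a distance between distribution functions. Huang and Pao [11] minimized a weighted $L_2$ distance to a kernel density estimate. Their concern was accuracy in small samples, which they examined by simulation for two and three normal components. The question behind that study is how well a mixture of *given* components can be estimated from a *given* number of observations.

Three kinds of answer are available. The first treats the least favourable family of $k$ components. Such rates were found under boundedness conditions in [21] and [8]. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [7] recently obtained the rate $k/n$ with no conditions. These rates can be far too large when the components overlap. The second kind treats one kernel at a time; see [9], [5], [24] for normal mixtures. The third is the entropy method of Le Cam [14] and Birgé [3]. It gives the right order when the Kullback–Leibler and squared Hellinger distances are comparable ([25], [22], [12]), but the entropy of the class of mixtures remains to be computed. We shall see that without such a condition it need not give the right order, even for mixtures.

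In this paper the squared Hellinger risk is expressed through the Fisher information matrix of the mixing probabilities, for every family and every $n$. The upper and lower bounds differ by a factor of order at most $\sqrt{\log k}$, and neither can be improved in terms of $D_n$, $k$ and $n$. No smoothness, identifiability or bound on likelihood ratios is assumed.

We also treat approximation by mixtures with few components. This is the usual route to upper bounds on the risk [9], and its order for normal kernels was found by Ma, Wu and Yang [17]. We prove a converse which holds for every kernel. If the minimax risk is $R_n$, then every mixture is within squared Hellinger distance $CR_n$ of a mixture with at most $1+CnR_n$ components.

The main tool is Lemma 3. Its rescaling of the components is modelled on Lewis's change of density [15], on the equivalence theorem of optimal design [13], and on sampling by ridge leverage scores [1]. Related comparisons for convex hulls in Hilbert space appear in [19] and [16]. The additional difficulty here is that no single Hilbert norm describes the Hellinger distance, and that raising the weight of a component also raises the noise. We make no claim of fast computation, and the constants are not optimized.

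## 1. A class of least squares estimators.

Let $f_1,\dots,f_k$, $k\ge2$, be probability densities with respect to a $\sigma$-finite measure, which is omitted from integrals. For a probability vector $G=(g_1,\dots,g_k)$ put $f_G=\sum g_if_i$. The set of all $f_G$ is called the model. The letters $c,C$ denote positive absolute constants which may change from line to line. Write

$$H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \Delta(p,q)=\int\frac{(p-q)^2}{p+q},$$

with $0/0=0$. Both are jointly convex, and $H^2\le\Delta\le2H^2$. Distances between densities refer to $H$ unless otherwise stated. For a sample $X_1,\dots,X_n$ from $f_G$, the minimax risk is

$$R_n=\inf_{\hat f}\sup_G E_GH^2(\hat f,f_G).\tag{1.1}$$

Replace the kernel estimate in the criterion of [11] by the empirical measure, and drop the term which does not depend on the candidate density $p$. For a weight function $w$ this gives

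$$S_w(p)=\int p^2w-\frac2n\sum_{j=1}^np(X_j)w(X_j).$$

We let the weight depend on the pair being compared. Say that $p$ *beats* $q$ if $S_w(p)\le S_w(q)$ for $w=1/(p+q)$. Equivalently,

$$\sum_{j=1}^n\psi(X_j)\le0,\qquad \psi=\frac{q-p}{p+q}.\tag{1.2}$$

Given a finite set $\mathcal S$ of mixtures, called a sieve, define

$$\rho(q)=\max\{H(p,q):p\in\mathcal S,\ p\text{ beats }q\},\qquad f_{\hat G_n}\in\arg\min_{q\in\mathcal S}\rho(q).\tag{1.3}$$

The selection rule is that of Birgé [4], and the statistic (1.2) was studied by Suresh [23]. The following lemma is of a standard kind.

**LEMMA 1.** *Let $n\delta^2\ge1$. Suppose that, for each integer $l\ge1$, every ball of radius $2^l\delta$ centred in $\mathcal S$ contains at most $\exp(ln\delta^2/10)$ points of $\mathcal S$. If the sample has a density $f$ within $2\delta$ of $\mathcal S$, then $EH^2(f_{\hat G_n},f)\le C\delta^2$.*

**Proof.** Take $q\in\mathcal S$ with $H(f,q)\le2\delta$. Let $H(p,q)\ge16\delta$ and $\Delta=\Delta(p,q)$, so that $H(f,q)\le\sqrt\Delta/8$. We have $|\psi|\le1$, $\int\psi q=\Delta/2$ and $\int\psi^2q\le\Delta$. The identity

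$$f-q=2\sqrt q(\sqrt f-\sqrt q)+(\sqrt f-\sqrt q)^2\tag{1.4}$$

and the Schwarz inequality give $\int\psi f\ge15\Delta/64$ and $\int\psi^2f\le81\Delta/64$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$P(p\text{ beats }q)\le(Ee^{-\psi(X_1)/10})^n\le\exp(-nH^2(p,q)/100).$$

Hence, for $l\ge4$,

$$P(2^l\delta<\rho(q)\le2^{l+1}\delta)\le\exp\Big\{n\delta^2\Big(\frac{l+1}{10}-\frac{4^l}{100}\Big)\Big\}\le e^{-4^l/200}.$$

Thus $E\rho^2(q)\le C\delta^2$. One of $q$ and $f_{\hat G_n}$ beats the other, so their distance is at most $\max\{\rho(q),\rho(f_{\hat G_n})\}=\rho(q)$. The lemma follows.

## 2. The risk at every sample size.

Let $\pi_i=g_if_i/f_G$ be the posterior probability of the $i$th component. Let $V(G)$ be the covariance matrix of $\pi(X_1)=(\pi_1(X_1),\dots,\pi_k(X_1))$ under $f_G$. For $g_i,g_j>0$,

$$V_{ij}(G)=g_ig_j(J_{ij}-1),\qquad J_{ij}=\int\frac{f_if_j}{f_G},$$

and the other entries vanish. Here $(J_{ij})$ is the Fisher information matrix. It is also the matrix $A$ of [11] for the weight $1/f_G$. Let $\lambda_j(G)$ be the eigenvalues of $V(G)$. For real $t\ge1$ define

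$$d_t(G)=\sum_j\min\{1,t\lambda_j(G)\},\qquad D_t=\sup_Gd_t(G),\qquad L_t=\log\frac{ek}{1+D_t}.\tag{2.1}$$

Then $D_t$ is nondecreasing, $D_t\le\min(t,k-1)$ and $L_t\ge1$. The error of keeping only $j$ of the components of a mixture is

$$A_j=\sup_G\ \min\{H^2(f_G,f_{G'}):\operatorname{supp}G'\subset\operatorname{supp}G,\ |\operatorname{supp}G'|\le j\}.$$

**MAIN THEOREM:** *Let $f_1,\dots,f_k$ be arbitrary densities and let $n\ge1$.*

(i) (*Minimax risk*)

$$\frac{D_n}{3840\,n}\le R_n\le C\,\frac{D_n}{n}\sqrt{L_n}.\tag{2.2}$$

*More generally, for each $t\ge n$ there is a sieve for which the estimator* (1.3) *satisfies*

$$\sup_GE_GH^2(f_{\hat G_n},f_G)\le C\,\frac{D_t}{n}\Big(1+\sqrt{nL_t/t}\Big).\tag{2.3}$$

*In particular, $R_n\le CD_{nL_n}/n$.*

(ii) (*Number of components*)

$$c\,\frac{D_n}{n}\le\min_{j\ge1}\Big\{\frac{j-1}{n}+A_j\Big\}\le C\,\frac{D_n}{n}.\tag{2.4}$$

(iii) (*Sharpness*) *Whenever $\log k\le n\le ck^2$, there is a family of $k$ densities with $R_n\le CD_n/n$, and another with $R_n\ge c(D_n/n)\sqrt{L_n}$. In both, $D_n>0$.*

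Since $D_n\sqrt{L_n}\le k$, part (i) contains the Hellinger rate $k/n$ of [7].

The theorem extends to any jointly measurable kernel $f(x;\theta)$. In that case let $D_t$ be the supremum of $d_t(G)$ over finitely supported $G$, and let $R_n$ be the minimax risk over all mixing distributions.

**COROLLARY.** (a) *For every kernel, $R_n\ge D_n/(3840n)$. Every mixture is within squared distance $CR_n$ of a mixture with at most $1+CnR_n$ components.*

(b) *If $k_n$ members of the family approximate every member within distance $n^{-1/2}$, then*

$$R_n\le\frac Cn\min\Big\{(1+D_n)\sqrt{\log(ek_n)},\ 1+D_{n\log(ek_n)}\Big\}.$$

The number $k_n$ refers to the components and not to their mixtures. If the family has two distinct members, $k_n$ grows at most polynomially and $D_{n\log n}=O(D_n)$, then $R_n$ has exactly the order $D_n/n$.

Before the proof we record two elementary bounds and two lemmas. The Gram matrix of the $\pi_i$ in $L_2(f_G)$ is $M(G)=V(G)+GG^{T}$. For any subspace $E'$ of $L_2(f_G)$, the eigenvalues of $M(G)$ after the first $\dim E'$ have sum at most $\sum_i\operatorname{dist}^2(\pi_i,E')$. Therefore

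$$d_t(G)\le\dim E'+t\sum_i\operatorname{dist}^2(\pi_i,E').\tag{2.5}$$

Next let $\Delta^*=\max_{i,j}\Delta(f_i,f_j)$. Then

$$\min(1,t\Delta^*/4)\le D_t\le2t\Delta^*.\tag{2.6}$$

For the left side, equal weights on $f_i$ and $f_j$ give the eigenvalue $\Delta(f_i,f_j)/4$. For the right side, $g_i(f_i+f_G)\le2f_G$ gives

$$\operatorname{tr}V(G)=\sum_{g_i>0} g_i^2\int\frac{(f_i-f_G)^2}{f_G}\le2\sum g_i\Delta(f_i,f_G)\le2\Delta^*.$$

By (2.6) and convexity,

$$\text{if }D_n<1,\text{ the model has squared diameter at most }4D_n/n.\tag{2.7}$$

For a density $f$ write $|u|_f=(\int u^2/f)^{1/2}$. This is infinite unless $u$ vanishes almost everywhere on $\{f=0\}$. For $\eta>0$ define a norm on $L_1$ by

$$\|u\|_{f,\eta}=\inf\Big\{\eta^{-1}|u_1|_f+\eta^{-2}\int|u_2|:\ u=u_1+u_2\Big\}.$$

**LEMMA 2.** *If the densities $p,q$ are within $2\eta$ of $f$, then $\|p-f\|_{f,\eta}\le8$ and $H^2(p,q)\le6\eta^2\|p-q\|_{f,\eta}$.*

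**Proof.** The first bound follows from the identity (1.4), applied to $p-f$. For the second, put $\omega=(\sqrt p-\sqrt q)/(\sqrt p+\sqrt q)$. Then $|\omega|\le1$ and $H^2(p,q)=\int(p-q)\omega$. If $p-q=u_1+u_2$, it follows that

$$H^2(p,q)\le|u_1|_f\Big(\int\omega^2f\Big)^{1/2}+\int|u_2|.\tag{2.8}$$

Finally, $(\int\omega^2f)^{1/2}\le(\int\omega^2p)^{1/2}+H(p,f)\le H(p,q)+2\eta\le6\eta$.

**LEMMA 3.** *Let $t\ge1$, and let $K$ be a nonempty compact convex set of probability vectors. There are $G^*\in K$ and numbers $b_i\ge1$ such that, with $f=f_{G^*}$ and $m=\sum g_i^*b_i$, the following hold.*

(a) *$\sum g_ib_i\le m$ for every $G\in K$.*

(b) *There are a linear space $\mathcal E\subset L_1$ of dimension at most $m$ and decompositions $f_i=s_i+r_i+z_i$ with*

$$s_i\in\mathcal E,\qquad |r_i|_f\le\frac{b_i}{\sqrt t},\qquad 0\le z_i\le f_i,\qquad\int z_i\le\frac{b_i}{2t}.$$

(c) *Some probability vector $G^\circ$ with at most $\lceil m\rceil$ nonzero entries satisfies $m\le26+75\,d_t(G^\circ)$.*

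**Proof.** *Choice of $G^*$ and $b$.* For $(G,b)\in K\times[1,2t]^k$ put

$$f=f_G,\qquad x_i=g_ib_i,\qquad\varphi_i=f_i/b_i,\qquad\tau_i=(\varphi_i-f)_+.$$

Let $v_i=\min(1,\varphi_i/f)$ on $\{f>0\}$ and $v_i=0$ elsewhere. Then $\varphi_i=v_if+\tau_i$ and $\sum x_i\varphi_i=f$. Hence

$$\sum x_iv_i\le1,\qquad\sum x_i\tau_i\le f.\tag{2.9}$$

In this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(f)$. Define

$$Tu=\sum x_i\langle v_i,u\rangle v_i,\qquad a_i=\langle v_i,(T+t^{-1})^{-1}v_i\rangle,\qquad\ell_i=a_i+t\int\tau_i.$$

By dominated convergence, $v_i\sqrt f$ in $L_2$ and $\tau_i$ in $L_1$ depend continuously on $(G,b)$. So $\ell_i$ is continuous. Also $\ell_i\le t\int v_i^2f+t\int\tau_i\le t/b_i$.

Map $(G,b)$ to the Euclidean projection of $\big(G+b,\ (b_i+\ell_i-\tfrac12)_{i\le k}\big)$ on $K\times[1,2t]^k$. By Brouwer's theorem there is a fixed point $(G^*,b)$, which we now fix. The condition on its first coordinate is exactly (a). The condition on the second, together with $\ell_i\le t/b_i$ when $b_i=2t$, gives

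$$\ell_i\le\tfrac12\ \text{ for all }i,\qquad\ell_i=\tfrac12\ \text{ if }b_i>1.\tag{2.10}$$

*Proof of* (b). Let $\Pi$ be the orthogonal projection on the eigenvectors of $T$ whose eigenvalues exceed $1/t$. Then

$$\tfrac12\operatorname{rank}\Pi\le\operatorname{tr}T(T+t^{-1})^{-1}=\sum x_ia_i\le m/2.$$

On the kernel of $\Pi$ we have $(T+t^{-1})^{-1}\ge t/2$. Hence $\|v_i-\Pi v_i\|^2\le2a_i/t\le1/t$. Take $s_i=b_if\,\Pi v_i$, $r_i=b_if(v_i-\Pi v_i)$ and $z_i=b_i\tau_i$.

*Proof of* (c). Let $N=\lceil m\rceil$. Draw independent indices $I_1,\dots,I_N$ with $P(I_j=i)=x_i/m$, and put

$$F=\sum_j\varphi_{I_j},\qquad Z=\int F,\qquad\Gamma_{jl}=\int\frac{\varphi_{I_j}\varphi_{I_l}}F,\qquad Q=t\Gamma(1+t\Gamma)^{-1}.$$

Then $EZ=N/m\le2$. Also $F/Z=f_{G'}$, where $g_i'=\#\{j:I_j=i\}/(Zb_i)$. Among the possible values of $G'$, let $G^\circ$ maximize $d_t$. We bound $E\operatorname{tr}Q$ from both sides.

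For $y\in\mathbb R^N$, let $\xi_i$ be the average of the $y_j$ with $I_j=i$, or zero if there are none. Then $|\xi|\le|y|$ and $y^T\Gamma y=Z\,\xi^TM(G')\xi$. So the ordered eigenvalues of $\Gamma$ are at most $Z$ times those of $M(G')$. Since $M-V$ has rank one, $\operatorname{tr}Q\le1+(1+Z)d_t(G')$. Thus

$$E\operatorname{tr}Q\le1+3d_t(G^\circ).\tag{2.11}$$

For the lower bound, let $U:\mathbb R^N\to L_2(F)$ send the $j$th unit vector to $\varphi_{I_j}/F$. Then $Q=U^*(UU^*+t^{-1})^{-1}U$. By the Schwarz inequality, every bounded $\psi$ satisfies

$$Q_{jj}\ge\frac{\gamma^2}{\gamma^2+W},\qquad\gamma=\int\psi\varphi_{I_j},\qquad W=\sum_{l\ne j}\Big(\int\psi\varphi_{I_l}\Big)^2+\frac1t\int\psi^2F.\tag{2.12}$$

All sampled functions vanish on $\{f=0\}$, so $\psi$ need only be defined on $\{f>0\}$. Condition on $I_j=i$, where $b_i>1$, and choose $\psi=(T+t^{-1})^{-1}v_i$. Then

$$\psi=tv_i-t\sum_hx_h\langle v_h,\psi\rangle v_h,\qquad|\langle v_h,\psi\rangle|\le\sqrt{a_ha_i}\le\tfrac12.$$

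By (2.9), $|\psi-tv_i|\le t/2$. Where $\tau_i>0$ we have $v_i=1$, and hence $t/2\le\psi\le3t/2$. Consequently

$$\gamma=a_i+\int\psi\tau_i\ge\ell_i/2=\tfrac14.$$

Since $N-1\le m$,

$$E(W\mid I_j=i)\le\sum_hx_h\Big(\int\psi\varphi_h\Big)^2+\frac{\|\psi\|^2}t+\frac1t\int\psi^2\varphi_i.$$

By (2.9) and $\int\tau_h\le1/(2t)$, the first term is at most

$$2\langle\psi,T\psi\rangle+2\sum_hx_h\int\tau_h\int\psi^2\tau_h\le2\langle\psi,T\psi\rangle+\|\psi\|^2/t.$$

The last term is at most $\|\psi\|^2/t+\frac94t\int\tau_i$. As $\langle\psi,T\psi\rangle+\|\psi\|^2/t=a_i$, we obtain $E(W\mid I_j=i)\le3\ell_i=3/2$. Jensen's inequality in (2.12) now gives $E(Q_{jj}\mid I_j=i)\ge1/25$.

Finally, $P(b_{I_j}=1)\le1/m$, so $E\operatorname{tr}Q\ge(m-1)/25$. Together with (2.11) this proves (c).

**Proof of the Main Theorem.** (i) *Lower bound.* Fix $G$. For $\xi\in[-\frac14,\frac14]^k$, the numbers $g_i(1+\xi_i-G^T\xi)$ form a probability vector. Its mixture is

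$$f_\xi=f_G\{1+\xi^T(\pi-G)\},$$

which lies between $f_G/2$ and $3f_G/2$. So the Fisher information of one observation about $\xi$ is at most $2V(G)$, and

$$H^2(f_\xi,f_{\xi'})\ge\tfrac16(\xi-\xi')^TV(G)(\xi-\xi').$$

Give $\xi$ the prior density $\prod4\cos^2(2\pi\xi_i)$, whose information matrix is $16\pi^2$ times the identity. We use the van Trees inequality [10]. For a unit vector $u$ and any bounded estimator $\hat\xi$, integration by parts shows that $u^T(\hat\xi-\xi)$ has covariance one with the derivative along $u$ of the log joint density. For an eigenvector $u_j$ of $V(G)$, the Schwarz inequality therefore gives

$$E\{u_j^T(\hat\xi-\xi)\}^2\ge(2n\lambda_j+16\pi^2)^{-1}.$$

Given $\hat f$, let $f_{\hat\xi}$ be a nearest member of this subfamily. Then $H(f_{\hat\xi},f_\xi)\le2H(\hat f,f_\xi)$. Hence

$$R_n\ge\frac1{24}\sum_j\frac{\lambda_j}{2n\lambda_j+16\pi^2}\ge\frac{d_n(G)}{3840\,n}.\tag{2.13}$$

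Only mixtures of the components in $\operatorname{supp}G$ have been used.

*Upper bound.* Fix $t\ge n$, and put

$$\bar D=1+D_t,\qquad\bar m=75\bar D,\qquad\varepsilon=\frac1{200},\qquad n\delta^2=C_0\bar D\Big(1+\sqrt{nL_t/t}\Big),$$

where $C_0$ is a large absolute constant. We claim the following.

$(*)$ *For $\eta\ge\delta$, every subset of the model of diameter at most $\eta$ can be divided into at most $\exp(n\delta^2/20)$ sets of diameter at most $\eta/2$.*

Let $f_{G_0}$ belong to the subset. Apply Lemma 3 to the convex set $K=\{G:H(f_G,f_{G_0})\le\eta\}$. Then $m\le\bar m$, and every $f_G$ with $G\in K$ is within $2\eta$ of $f$. Write $f_G=s_G+r_G+z_G$, where $s_G=\sum g_is_i$ and similarly for the other two terms. For $G\in K$ and $C_0$ large,

$$\|z_G\|_{f,\eta}\le\frac{\bar m}{2t\delta^2}\le\varepsilon.$$

By Lemma 3(a), $r_G$ lies in the convex hull of $0$ and the $k$ points $\bar mr_i/b_i$. These have $|\cdot|_f$-norm at most $\bar m/\sqrt t$. Put $y=\bar m^2/(t\varepsilon^2\delta^2)$. If $y\le1$, a single $|\cdot|_f$-ball of radius $\varepsilon\delta$ contains the hull.

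If $y>1$, we use Maurey's argument [20]. Let $\nu=\lceil y\rceil$, so that $\nu\le2y\le\bar D\le k$ for large $C_0$. Each point of the hull is the mean of a random vertex. The average of $\nu$ independent copies of that vertex has mean square error at most $\varepsilon^2\delta^2$. So the possible averages form an $\varepsilon\delta$-net. The logarithm of their number is at most

$$\log\binom{k+\nu}{\nu}\le\nu\log\frac{2ek}\nu\le2\nu L_t+\nu\log\frac{\bar D}\nu\le4yL_t+\bar D.$$

In either case, divide $K$ according to a nearest net point to $r_G$. For $G,G'$ in one class,

$$\|(f_G-f_{G'})-(s_G-s_{G'})\|_{f,\eta}\le4\varepsilon.$$

By Lemma 2, the functions $s_G$ of one class form a set of $\|\cdot\|_{f,\eta}$-diameter at most $17$ in $\mathcal E$. By comparison of volumes, this set is covered by $(1+34/\varepsilon)^{\bar m}\le e^{9\bar m}$ balls of radius $\varepsilon$. The corresponding sets of mixtures have norm diameter at most $6\varepsilon<1/24$. By Lemma 2, their Hellinger diameter is at most $\eta/2$. The logarithm of the total number of sets is at most

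$$9\bar m+\bar D+4yL_t\le Cn\delta^2(C_0^{-1}+C_0^{-2}).$$

This proves $(*)$ when $C_0$ is large.

Let $\mathcal S$ be a maximal subset of the model with mutual distances greater than $\delta$. Applying $(*)$ $l+1$ times divides a ball of radius $2^l\delta$ into at most $\exp(ln\delta^2/10)$ sets, each containing at most one point of $\mathcal S$. By Lemma 1 the risk is at most $C\delta^2$. If $D_n\ge1$, then $\bar D\le2D_t$ and (2.3) follows. If $D_n<1$, it follows from (2.7). The choices $t=n$ and $t=nL_n$ complete the proof of (i).

(ii) *Upper bound.* If $D_n<1$, take $j=1$ and use (2.7). Otherwise fix $G$ and apply Lemma 3 with $K=\{G\}$ and $t=n$. Then $f=f_G$ and $m\le101D_n$. Put $x_i=g_ib_i$. The following rounding is in the spirit of [2].

Consider the compact set of vectors $y\ge0$, supported in $\operatorname{supp}G$, for which

$$\sum y_i/b_i=1,\qquad\sum y_i=m,\qquad\sum(y_i-x_i)s_i/b_i=0.\tag{2.14}$$

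These are at most $m+2$ linear conditions, and $x$ satisfies them. Let $\kappa(a)=a-a^2$ for $0\le a\le\frac12$, and $\kappa(a)=\frac14$ for $a\ge\frac12$. Choose $y$ in this set to minimize

$$\Phi(y)=n\Big|\sum(y_i-x_i)r_i/b_i\Big|_f^2+2\sum\kappa(y_i).$$

Then $\Phi(y)\le\Phi(x)\le2m$.

At most $2m$ coordinates of $y$ are at least $\frac12$. Let $S=\{i:0<y_i<\frac12\}$. Let $P$ be the Gram matrix, for $|\cdot|_f$, of the functions $\sqrt n\,r_i/b_i$ with $i\in S$. Its trace is at most $|S|$. The directions $u$ supported in $S$ which preserve (2.14) form a space of dimension at least $|S|-m-2$. On this space, the second-order condition for a minimum gives $u^TPu\ge2|u|^2$. Hence $2(|S|-m-2)\le|S|$, that is, $|S|\le2m+4$.

Thus $g_i'=y_i/b_i$ defines a probability vector with at most $4m+4$ nonzero entries. By (2.14) and Lemma 3(b),

$$f_{G'}-f=r+z,\qquad|r|_f^2\le2m/n,\qquad\int|z|\le m/n.$$

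Apply (2.8) with $p=f_{G'}$ and $q=f$. In this case $\int\omega^2f\le H^2$, where $H=H(f_{G'},f)$. We get $H^2\le H\sqrt{2m/n}+m/n$, and so $H^2\le4m/n$. This proves the right side of (2.4).

*Lower bound.* We have $\Delta(\frac12(f_i+f_l),f_i)\ge\Delta(f_i,f_l)/6$. With (2.6) this gives $A_1\ge\Delta^*/12\ge D_n/(24n)$. It remains to treat $j\ge2$, and we may suppose that $D_n\ge520$.

Choose $G$ with $d_n(G)\ge D_n/2$, and apply Lemma 3 with $K=\{G\}$ and $t=n$ as before. In (2.5), let $E'$ be spanned by $\mathcal E/f$ and the $\pi_i$ with $x_i>1$. Its dimension is at most $2m$. For $x_i\le1$, the inequality $g_iz_i\le f$ gives

$$\operatorname{dist}^2(\pi_i,E')\le2g_i^2|r_i|_f^2+2g_i\int z_i\le3x_i/n.$$

Hence $d_n(G)\le5m$, and so $m\ge D_n/10\ge52$. Put $N=\lceil m\rceil$. By Lemma 3(c), $d_n(G^\circ)\ge N/300$. By (2.13), the subfamily indexed by $\operatorname{supp}G^\circ$, which has at most $N$ members, has minimax risk at least $cN/n$.

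We now bound the same risk from above. For $j\le N$ put

$$\delta^2=A_j+C_1\,\frac jn\log\frac{eN}j.$$

Take as sieve a maximal set, with mutual distances greater than $\delta$, among the mixtures of at most $j$ members of the subfamily. Every mixture of the subfamily is within $2\delta$ of this sieve.

There are at most $(eN/j)^j$ possible supports. For one support, consider a set of mixtures of diameter at most $\eta$. By Lemma 2 and comparison of volumes, it can be divided into $769^j$ sets of diameter at most $\eta/2$ (compare [7, Theorem 2]). So a ball of radius $2^l\delta$ contains at most $(eN/j)^j769^{j(l+1)}$ sieve points. For large $C_1$, Lemma 1 applies and yields

$$N\le C\{nA_j+j\log(eN/j)\}.$$

Therefore $j\ge cN$ or $nA_j\ge cN$. This alternative is trivially true also for $j>N$. Since $N\ge D_n/10$ and $j-1\ge j/2$, the proof of (ii) is complete.

(iii) If the components have disjoint supports, equal weights on $\min(k,n)$ of them give $D_n\ge\min(k,n)-1$. The observed frequencies give $R_n\le\min\{2,(k-1)/n\}$. This is the first family.

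For the second, take the uniform probability measure on $\{-1,1\}^k$ and let

$$f_i(x)=1+x_i/2.\tag{2.15}$$

All mixtures lie between $\frac12$ and $\frac32$. Hence

$$|G-G'|^2/24\le H^2(f_G,f_{G'})\le|G-G'|^2/8,$$

and the Kullback–Leibler divergence is at most $|G-G'|^2/2$. Also $M_{ii}(G)\le3g_i^2$. In (2.5), let $E'$ be spanned by the $\pi_i$ with $3ng_i^2>1$. This gives

$$d_n(G)\le\sum\min(1,3ng_i^2)\le\sqrt{3n}.$$

The lower bound is the usual one for convex aggregation. For $s\le k/4$ there are at least $\exp\{cs\log(k/s)\}$ subsets of size $s$ whose symmetric differences have more than $s/2$ elements [18, Lemma 4.10]. Equal weights on these subsets give mixtures with squared distances at least $1/(48s)$ and divergences at most $1/s$.

Let $\Lambda=\log(ek/\sqrt n)$ and $s=\lceil C_2\sqrt{n/\Lambda}\rceil$. Take $C_2$ large, and then the constant in $n\le ck^2$ small. Then $s\le k/4$ and $\log(k/s)\ge\Lambda/2$, and the logarithm of the number of mixtures exceeds $2(n/s+\log2)$. By Fano's inequality,

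$$R_n\ge c/s\ge c\sqrt{\Lambda/n}.$$

Since $a\sqrt{\log(ek/(1+a))}$ increases on $[0,k-1]$, we have $D_n\sqrt{L_n}\le\sqrt{3n\Lambda}$. This completes the proof.

**Proof of the Corollary.** The lower bound is (2.13). By the law of large numbers and Scheffé's lemma, every mixture is an $L_1$ limit of finite mixtures. Part (ii), applied to these, gives the rest of (a).

For (b), use the sieve constructed in (i) for the $k_n$ members. By convexity, every mixture is within $n^{-1/2}\le\delta$ of their model, and hence within $2\delta$ of the sieve. Lemma 1 bounds the risk by $C\delta^2$. Take $t=n$ and $t=n\log(ek_n)$.

## 3. Some examples and comparisons.

**Location mixtures.** This example shows how $D_n$ is computed. Let $f(x;\theta)=\phi(x-\theta)$ on the circle of length one. Suppose that $B^{-1}\le\phi\le B$, and let $\hat\phi_j$ be the Fourier coefficients. For each integer $m\ge2$,

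$$(m-1)\min\Big\{1,\frac n{Bm}\min_{|j|\le m}|\hat\phi_j|^2\Big\}\le D_n\le3m+1+\frac{Bn}m\sum_{|j|>m}|\hat\phi_j|^2.$$

For the left side, put equal weights on $m$ equally spaced points. The $L_2$ Gram matrix of these translates is circulant, with eigenvalues $m\sum_{j\equiv r\ (\mathrm{mod}\ m)}|\hat\phi_j|^2$. For the right side, use (2.5) with the trigonometric polynomials of degree at most $m$ divided by $f_G$, together with the $\pi_i$ for which $g_i>1/m$.

If $|\hat\phi_j|\asymp(1+|j|)^{-\beta}$ with $\beta>\frac12$, then $D_n\asymp n^{1/(2\beta+1)}$. The Corollary gives the rate $n^{-2\beta/(2\beta+1)}$ within a factor of order $\sqrt{\log n}$. If $|\hat\phi_j|\asymp\exp(-|j|^\beta)$ with $\beta>0$, it gives the exact order $R_n\asymp(\log n)^{1/\beta}/n$.

**Comparison with the entropy bound.** Let $\delta_n$ be the infimum of the $\delta$ for which $(*)$ holds. This is a form of the critical radius of Le Cam and Birgé. The proof of (i) shows that, for every family,

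$$\delta_n^2\le C(R_n+1/n)\sqrt{\log(ek)}.$$

The factor $\sqrt{\log k}$ cannot be removed. Let $k$ be large, $\log k\le n\le k$ and $\alpha=n^{-1/2}$. Modify (2.15) so that, with probability $\alpha$, the $i$th component reports its label $i$ in place of $x$.

Estimate $G$ by the frequencies among the $Y$ reported labels, and arbitrarily if $Y=0$. Then $E|\hat G-G|^2\le E\{2/(Y+1)\}\le2\alpha$. Since $H^2\le|\hat G-G|^2/8+2\alpha$, we get $R_n\le3/\sqrt n$.

On the other hand, the mixtures used in (iii) still have all their squared distances of order $1/s$, where $s\asymp\sqrt{n/\log k}$. Suppose that $(*)$ holds with $\delta$ below their separation. Then a bounded number of divisions separates them all, so $n\delta^2\ge cs\log k$. Thus $\delta_n^2\ge c\sqrt{\log k/n}$. Convexity alone therefore does not make the entropy bound exact, as it is for the convex classes bounded above and below that are treated in [22].

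**Comparison with maximum likelihood.** The estimator (1.3) cannot be replaced by the maximum likelihood estimator. The failure is of the kind discussed in [4]. Let $u$ be the uniform distribution on $4n^2$ points. Let $f_0$ equal $3u/2$ on half of the points and $u/2$ on the others, and let

$$f_i=\Big(1-\frac1{2n}\Big)u+\frac1{2n}1_{\{i\}},\qquad i=1,\dots,4n^2.$$

Every mixture is within $n^{-1/2}$ of a mixture of $f_0$ and $f_1$. The sieve for these two components therefore has risk at most $C/n$.

Whatever the sample, the mixture $n^{-1}\sum_jf_{X_j}$ is at least $2u>f_0$ at every observed point. Moving weight from $f_0$ to this mixture raises the likelihood. So every maximum likelihood estimate gives $f_0$ the weight zero. When the true density is $f_0$, its error is at least $H(u,f_0)-n^{-1/2}$, which does not tend to zero.
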